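# Exact Margin Boosting and Learning a Threshold Gate Take Θ(m² ln m) Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin-maximizing boosters reach an $\epsilon$-approximate solution on $m$ examples in $O(\epsilon^{-2}\ln m)$ iterations. For small $\epsilon$, cutting-plane methods do better and need $O(m\ln(1/\epsilon))$ iterations. For $\pm1$-valued hypotheses, however, the known lower bounds stop at order $m$. A related gap is older. Maass and Turán showed that a threshold gate with $n$ Boolean inputs can be learned from $O(n^2\ln n)$ counterexamples, and that $\Omega(n^2)$ are necessary.

We close both gaps. For every fixed $\beta>1/2$ and all $0\le\epsilon\le m^{-\beta}$, boosting binary hypotheses takes $\Theta(m\min\{\ln(1/\epsilon),\,m\ln m\})$ iterations. Learning a threshold gate with threshold gates as hypotheses takes $\Theta(n^2\ln n)$ equivalence queries, whereas $O(n^2)$ suffice with unrestricted hypotheses. Both lower bounds hold for randomized algorithms.

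## 1 Introduction

A booster sends distributions over $m$ training examples to a weak learner and combines the hypotheses that come back. If each hypothesis has edge at least $g$, the natural goal is a combination with margin $g-\epsilon$. Entropy-regularized boosters reach this goal in $O(\epsilon^{-2}\ln m)$ iterations [18, 20]. LPBoost [4] aims at the exact solution, $\epsilon=0$.

An optimal combination never needs more than $m$ hypotheses, but a booster may have to see many more before it finds them. For real-valued hypotheses, the usual bisection argument of convex optimization [15] makes the number of iterations grow with $\ln(1/\epsilon)$. That argument encodes arbitrarily fine thresholds in the answers. A binary hypothesis carries only $m$ bits, so the argument does not apply. We ask how many iterations binary hypotheses require.

The same obstacle appears when a threshold gate learns from counterexamples. Here the answers are vertices of the $n$-cube. Maass and Turán [14] placed the number of counterexamples between $\Omega(n^2)$ and $O(n^2\ln n)$, and we know of no later improvement in the order of either bound. There are only $2^{O(n^2)}$ threshold functions, so a counting argument cannot raise the lower bound.

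We make two contributions. First, we determine the iteration complexity of boosting binary hypotheses, up to constant factors, for all $\epsilon\le m^{-\beta}$ with $\beta>1/2$. The result covers the hard margin and the soft margin. Second, we show that the upper bound of Maass and Turán is optimal. Table 1 summarizes the bounds.

**Table 1.** Numbers of iterations. The upper bounds come from cutting-plane methods.

| | Earlier lower bound | Our lower bound | Upper bound |
|---|---|---|---|
| Boosting, $m^{-m}\le\epsilon\le m^{-\beta}$ | $\Omega(m)$ | $\Omega(m\ln\frac1\epsilon)$ | $O(m\ln\frac1\epsilon)$ |
| Boosting, $0\le\epsilon\le m^{-m}$ | $\Omega(m)$ | $\Omega(m^2\ln m)$ | $O(m^2\ln m)$ |
| Threshold gate on $\{0,1\}^n$ | $\Omega(n^2)$ | $\Omega(n^2\ln n)$ | $O(n^2\ln n)$ |

## 2 Basic definitions

We write $[m]=\{1,\dots,m\}$ and identify a linear form with its coefficient vector. A form is *ternary* if its coefficients lie in $\{-1,0,1\}$. For an integer $\nu\ge1$, the capped simplex is
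$$\mathcal P^m_\nu=\Big\{d\in[0,1/\nu]^m:\ \sum_i d_i=1\Big\},$$
and $\mathcal P^m=\mathcal P^m_1$. Our upper bound uses the following theorem.

**Theorem 1** (Grünbaum [6]). *Let $F\subset\mathbb R^k$ be a convex body. A halfspace whose boundary passes through the centroid of $F$ contains at most a $1-1/e$ fraction of the volume of $F$.*

### 2.1 Boosting

We represent a binary hypothesis by a vector $u\in\{\pm1\}^m$, where $u_i=1$ means that it is correct on example $i$. Its *edge* under a distribution $d$ is $u\cdot d$. A *weak learner with guarantee $g$* is a map that assigns to each $d\in\mathcal P^m_\nu$ a hypothesis with edge at least $g$.

In each iteration, the booster evaluates this map once. It does not know $g$. After receiving $u_1,\dots,u_T$, it outputs $w\in\mathcal P^T$. As in [20], it succeeds if its soft margin satisfies
$$\min_{d\in\mathcal P^m_\nu}\ \sum_{t=1}^T w_t\,u_t\cdot d\ \ge\ g-\epsilon. \tag{1}$$
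The case $\nu=1$ is the hard margin. By the minimax theorem, the largest soft margin available from a set $U$ of hypotheses is
$$\operatorname{val}(U)=\min_{d\in\mathcal P^m_\nu}\max_{u\in U}u\cdot d .$$

Let $T^\star(m,\nu,\epsilon)$ be the least $T$ for which some randomized booster uses at most $T$ iterations and succeeds with probability at least $1/2$ for every weak learner. Running time is unrestricted.

### 2.2 Learning a threshold gate

A *threshold function* on $\{0,1\}^n$ takes the value $1$ at $\xi$ if $w\cdot\xi>\tau$, and $0$ otherwise. The learner must identify an unknown threshold function $f$. In a *proper equivalence query*, it proposes a threshold function $h$. The teacher either confirms that $h=f$ or returns a point where they differ. A learner must work for every valid teacher.

## 3 Related work

Klein and Young [10] proved an $\Omega(\epsilon^{-2}\ln m)$ lower bound for moderate accuracies, using random matrices. Nie et al. [17] used Hadamard matrices to prove a bound of order $\min\{\epsilon^{-2},m\}$. Grønlund, Larsen and Mathiasen [5] obtained the optimal number of hypotheses in a combination, which is of order $\epsilon^{-2}\ln(m\epsilon^2)$ for $\epsilon$ above about $m^{-1/2}$. All these lower bounds concern the size of the output, so none can exceed $m$.

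The center-of-gravity method [11, 16] minimizes a convex function in $O(m\ln(1/\epsilon))$ steps, and Vaidya [19] gave an efficient cutting-plane method. Nemirovski and Yudin [15] proved the matching lower bound for real-valued answers. Braun, Guzmán and Pokutta [3] analyzed such bounds through the guessing of a hidden bit string, and we use this device. In our upper bound for $\epsilon=0$, we carry a volume potential across drops in dimension, an idea also used by Jiang [9].

Maass and Turán [14] applied cutting planes to halfspaces over the grid $\{0,\dots,k-1\}^n$. They showed that $O(n^2(\ln n+\ln k))$ proper equivalence queries suffice, and that deterministic learners need $\Omega(n^2\ln k)$. With unrestricted hypotheses, the halving algorithm [12] learns Boolean threshold functions with $O(n^2)$ queries. Angluin [2] observed that a proper learner can be forced to eliminate candidates one at a time. See also [13] for comparisons of query models, and [7] for general bounds on proper online learning. Each stage of our construction contains such an elimination.

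Håstad [8] constructed threshold functions that need weights $n^{\Omega(n)}$, and Alon and Vũ [1] constructed correspondingly ill-conditioned sign matrices. These results show that the precision used by cutting-plane methods is necessary. They do not show that a learner must spend queries at every scale. For that we need many different cuts at each scale, which we obtain from the lines of a finite plane.

## 4 Main results

We first build a hard search game whose answers have small integer coefficients. We then make the answers ternary while increasing the dimension by only a constant factor. Both lower bounds follow from the ternary game.

### 4.1 A hard search game

The hidden point consists of two-dimensional blocks of very different sizes. In each stage, the player must find the largest remaining block. Before the oracle says whether a block is the right one, it makes the player run a binary search for the slope of that block. For a wrong block this slope is a decoy. The decoy is harmless to the hidden point, because the block is negligible at the current scale. The next stage can therefore use a new decoy for the same block.

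Fix $Q=2^b\ge64$, let $B=Q^2$, and fix an integer $1\le K\le B/2$. Put
$$L=4K+3,\qquad \delta=\tfrac12(8Q)^{-L}.$$
A query is a real vector $z=(v_0,\dots,v_L,\ x_1,\dots,x_B,\ y_1,\dots,y_B)$ with $v_0=1$. The hidden data are independent and consist of:

- a uniformly random sequence $\pi_1,\dots,\pi_K$ of distinct elements of $[B]$;
- uniformly random integers $\theta_{k,i}\in\{0,\dots,Q-1\}$, for $k\in[K]$ and $i\in[B]$.

The hidden point $z^\star$ is given by
$$v^\star_l=(2Q)^{-l},\qquad x^\star_{\pi_k}=\tfrac32v^\star_{4k},\qquad y^\star_{\pi_k}=\frac{\theta_{k,\pi_k}}Q\,x^\star_{\pi_k},$$
with all other coordinates zero. Summing the geometric series gives $\|z^\star\|_1<3/2$.

To *compare* a hidden $b$-bit integer $\theta$ with a guess $\hat\jmath$, read the bits of $\theta$ from the most significant one. Stop at the first bit that differs from the corresponding bit of $\hat\jmath$.

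- If that bit of $\theta$ is $0$, output the largest $j$ that starts with the bits read. Then $\theta\le j<\hat\jmath$.
- If it is $1$, output the smallest such $j$. Then $\hat\jmath<j\le\theta$.
- If no bit differs, there is no output.

Throughout the paper, ties are broken by a fixed rule.

> **Algorithm 1.** The oracle on a query $z$.
>
> 1. If one of the forms $Qv_{l+1}-v_l$ and $v_l-4Qv_{l+1}$, for $0\le l<L$, has value at least $\delta$, return it.
> 2. Set $A=[B]$. For $k=1,\dots,K$:
>    - (a) If the form $v_{4k}-\sum_{i\in A}x_i$ has value at least $\delta$, return it.
>    - (b) Let $i\in A$ maximize $x_i$, and let $\hat\jmath\in\{0,\dots,Q-1\}$ be nearest to $Qy_i/x_i$. Compare $\theta_{k,i}$ with $\hat\jmath$. If the output is $j<\hat\jmath$, return $Qy_i-jx_i-v_{4k+3}$. If it is $j>\hat\jmath$, return $jx_i-Qy_i-v_{4k+3}$.
>    - (c) *Test* whether $i=\pi_k$. If not, return $x_i-v_{4k+3}$. Otherwise remove $i$ from $A$.
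> 3. Return $\bot$.

**Lemma 1.** *Algorithm 1 is well defined. Every form $a$ that it returns satisfies $a\cdot z\ge\delta$ and $a\cdot z^\star<0$.*

*Proof.* We first evaluate the forms at $z$. The claim is immediate for steps 1 and 2(a).

Suppose that step 1 returns nothing. If $v_l\ge(8Q)^{-l}$ for some $l<L$, then $\delta\le v_l/2$, and hence
$$\frac{v_l}{8Q}\le v_{l+1}\le\frac{2v_l}{Q}.$$
By induction from $v_0=1$, this holds for all $l<L$. In particular, $v_l\ge2\delta$ for all $l\le L$.

Suppose that step 2(b) is reached in stage $k$, and write $\mu=v_{4k+3}$. Since $\mu\le8v_{4k}/Q^3$,
$$x_i\ge\frac{v_{4k}-\delta}{B}\ge\frac{v_{4k}}{2Q^2}\ge\frac Q{16}\,\mu\ge4\mu>0 .$$
So the ratio $Qy_i/x_i$ is defined. It is at least $j+\frac12$ if $j<\hat\jmath$, and at most $j-\frac12$ if $j>\hat\jmath$. A form returned in step 2(b) therefore has value at least $x_i/2-\mu\ge\mu\ge\delta$. The form in step 2(c) has value at least $3\mu$.

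We now evaluate the forms at $z^\star$. Those in step 1 have values $-v^\star_l/2$ and $-v^\star_l$. In stage $k$ we have $A=[B]\setminus\{\pi_1,\dots,\pi_{k-1}\}$, which contains $\pi_k$. So the form in step 2(a) has value at most $-v^\star_{4k}/2$.

If $i=\pi_k$, then $Qy^\star_i=\theta_{k,i}x^\star_i$. A form from step 2(b) then has value at most $-v^\star_{4k+3}$, and step 2(c) returns nothing. If $i\in A\setminus\{\pi_k\}$, then
$$0\le y^\star_i\le x^\star_i\le\tfrac32(2Q)^{-4k-4}=\frac3{4Q}\,v^\star_{4k+3}.$$
Thus both $|Qy_i^\star-jx^\star_i|$ and $x_i^\star$ are at most $\frac34v^\star_{4k+3}$. The forms in steps 2(b) and 2(c) are again negative. ∎

**Lemma 2.** *A randomized player who makes at most $bBK/256$ queries receives $\bot$ with probability less than $1/2$.*

*Proof.* Fix the player's coins and let $T=bBK/256$. The oracle uses the hidden data only by reading bits in step 2(b) and by making tests in step 2(c).

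Call a bit *fresh* when it is read for the first time. Given the past, a fresh bit is uniform. It therefore differs from the guess with probability $1/2$, and this ends the query. Each query reads at most two fresh bits in expectation. Put $S=BK/32$. By Markov's inequality,
$$\Pr[\text{at least } bS\text{ fresh bits are read}]\le\frac{2T}{bS}=\frac14. \tag{2}$$

Suppose that the player receives $\bot$. Then each $\pi_k$ has been tested in stage $k$. Let $U_k$ be the number of distinct indices tested in stage $k$, over all queries, up to and including the first test of $\pi_k$. An index $i$ is tested in stage $k$ only after all bits of $\theta_{k,i}$ have been read. So at least $b\sum_kU_k$ fresh bits have been read.

Now also fix all the $\theta_{k,i}$. The tuple $(U_1,\dots,U_K)$ then determines $\pi$. Indeed, we can replay the interaction, letting a test in stage $k$ succeed exactly for the $U_k$-th distinct index tested in that stage.

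There are $\binom SK$ tuples of positive integers with sum at most $S$, and at least $(B/2)^K$ equally likely sequences $\pi$. Hence
$$\Pr\Big[\bot\text{ is received and }\sum_kU_k\le S\Big]\le\frac{(eS/K)^K}{(B/2)^K}=\Big(\frac e{16}\Big)^K<\frac14. \tag{3}$$
Adding (2) and (3) proves the lemma. ∎

### 4.2 Making the answers ternary

Put $q=4Q$. The forms of Algorithm 1 have coefficients as large as $q$. Binary expansion would replace each variable by about $b$ variables, which would cancel the logarithm gained in Lemma 2. Instead, we let all variables share their auxiliary variables.

**Proposition 1.** *Let $N=5q^2$ and $\gamma=(2q)^{-(4K+6)}$. The hidden data determine a point $t^\star=(t^\star_0,\dots,t^\star_{N-1})\in[-2,2]^N$ with $t^\star_0=1$, and an oracle on $\{t\in\mathbb R^N:t_0=1\}$, with the following properties.*

1. *Each answer is either $\bot$ or a ternary form $a$ with $a\cdot t\ge\gamma$ and $a\cdot t^\star<0$.*
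2. *A randomized player who makes at most $bBK/256$ queries receives $\bot$ with probability less than $1/2$.*

*Proof.* The vector $z$ has $2B+4K+4\le q^2$ coordinates. Pad it with coordinates that are zero in $z^\star$, and index it by the points $P$ of the plane $\mathbb F_q^2$. Every form returned by Algorithm 1 can be written as
$$c\cdot z+jz_P-j'z_{P'},\qquad c\text{ ternary},\quad j,j'\in\{0,\dots,q\}. \tag{4}$$

The plane has $q^2$ non-vertical lines, and each point lies on $q$ of them. For each sign $s\in\{\pm1\}$, introduce

- a variable $\alpha^s_\ell$ for each such line $\ell$, with *nominal value* $s\sum_{P\in\ell}z_P$;
- a variable $\kappa^s_P$ for each point $P$, with nominal value $-sz_P$.

Let $t=(z,\alpha^+,\kappa^+,\alpha^-,\kappa^-)\in\mathbb R^N$, with $t_0=v_0$.

Given $P$ and $j\le q$, fix a set $\mathcal L$ of $j$ lines through $P$. Let $X$ be the set of the other points on these lines. Each point of $X$ lies on exactly one line of $\mathcal L$. At the nominal values we therefore have
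$$\sum_{\ell\in\mathcal L}\alpha^s_\ell+\sum_{R\in X}\kappa^s_R=s\,j\,z_P. \tag{5}$$
The left side is a sum of $jq\le q^2$ distinct variables. Apply (5) to the last two terms of (4), with $s=1$ and $s=-1$ respectively. The three parts use disjoint variables, so the result is ternary. We call it the *translation* of (4).

For each auxiliary variable, its *check* is the ternary form "nominal value minus the variable". The new oracle returns a check if one has value at least $\gamma$. Otherwise it runs Algorithm 1 on $z$, and returns $\bot$ or the translation of the answer. In the latter case, every auxiliary variable exceeds its nominal value minus $\gamma$. Since $\delta=4q^3\gamma$, Lemma 1 shows that the translation has value at least $\delta-2q^2\gamma\ge\gamma$.

Define $t^\star$ from $z^\star$ by setting each auxiliary variable to its nominal value plus $\zeta$, where $0<\zeta<1/2$. Every check has value $-\zeta$ at $t^\star$. Also $t^\star\in[-2,2]^N$, because $\|z^\star\|_1<3/2$. There are finitely many forms (4). For small $\zeta$, all those that are negative at $z^\star$ have translations that are negative at $t^\star$. This proves property 1.

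Each query is simulated by at most one query to Algorithm 1, so Lemma 2 gives property 2. ∎

### 4.3 The iteration complexity of boosting

We next turn points into distributions and ternary forms into hypotheses.

**Lemma 3.** *Let $\gamma_1=\gamma/(10N)$. There is a distribution $p^\star\in\mathcal P^{4N}$, determined by $t^\star$ and with entries at most $1/(2N)$, for which the following holds. Given any $p\in\mathcal P^{4N}$, at most one query to the oracle of Proposition 1 yields either $\bot$ or a vector $u\in\{\pm1\}^{4N}$ with*
$$u\cdot p\ge\gamma_1\qquad\text{and}\qquad u\cdot p^\star\le0 .$$

*Proof.* Divide the coordinates into groups $0,\dots,N-1$ of four. For $t$ with $t_0=1$, define $p(t)\in\mathbb R^{4N}$ as $\frac1{4N}(1,1,1,1)$ on group $0$, and as
$$\frac1{4N}\Big(1+\frac{t_j}2,\ 1+\frac{t_j}2,\ 1-\frac{t_j}2,\ 1-\frac{t_j}2\Big)$$
on group $j\ge1$. Put $p^\star=p(t^\star)$.

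For a ternary $a$, define $u(a)$ on group $j$ as

- $(1,-1,1,-1)$ if $a_j=0$;
- $a_j(1,1,-1,-1)$ if $a_j\ne0$ and $j\ge1$;
- $a_0(1,1,1,-1)$ if $a_0\neq0$ and $j=0$.

Then
$$u(a)\cdot p(t)=\frac{a\cdot t}{2N}. \tag{6}$$

Let $\mathcal R$ be the set of sign vectors that are orthogonal to every $p(t)$. If some $r\in\mathcal R$ has $r\cdot p\ge\gamma_1$, return it. Otherwise, we move $p$ to a vector $p(t)$ in three steps, measuring distances in $\ell_1$.

First, $\mathcal R$ contains every sign vector whose groups all have the shape $(s,-s,s',-s')$. Choose the signs so that each pair contributes nonnegatively to $r\cdot p$. This shows that averaging $p$ within each pair moves it by less than $\gamma_1$.

Second, such a vector remains in $\mathcal R$ if group $0$ is replaced by $\pm(1,1,-1,-1)$. So equalizing the two pairs of group $0$ costs less than $\gamma_1$.

Third, $N$ is even, and $\mathcal R$ contains the vector that is $1$ on the heaviest $N/2$ groups and $-1$ on the others. Let $M_j$ be the mass of group $j$, and let $\bar M$ be a median of these masses. Then $\sum_j|M_j-\bar M|<\gamma_1$. The mean of the masses is $1/N$, so $\sum_j|M_j-1/N|<2\gamma_1$. Shifting each group uniformly to mass $1/N$ therefore costs less than $2\gamma_1$.

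We have found $t$ with $t_0=1$ and $\|p-p(t)\|_1<4\gamma_1$. Query $t$. If the answer is a form $a$, return $u(a)$. By (6),
$$u(a)\cdot p\ge\frac\gamma{2N}-4\gamma_1=\gamma_1,\qquad u(a)\cdot p^\star<0.\qquad∎$$

**Theorem 2** (Iteration complexity of boosting). *Fix $\beta>1/2$. For all sufficiently large $m$, all integers $1\le\nu\le m/4$, and all $0\le\epsilon\le m^{-\beta}$,*
$$T^\star(m,\nu,\epsilon)=\Theta\big(m\min\{\ln(1/\epsilon),\ m\ln m\}\big),$$
*with constants that depend only on $\beta$. The upper bound is attained by a deterministic booster. The lower bound holds even if the booster knows $g$, may query any $d\in\mathcal P^m$, and may use signed weights with $\|w\|_1\le1$.*

*Proof.* Lemma 4 in the appendix gives the upper bound, and Lemma 5 gives the lower bound for $\epsilon>m^{-6}$. Here we treat the main case, $\epsilon\le m^{-6}$.

Let $Q$ be the largest power of two with $8N=640Q^2\le m$. Then $B=\Theta(m)$ and $b=\Theta(\ln m)$. Put $\lambda=\log_m(1/\epsilon)\in[6,\infty]$ and
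$$K=\min\{B/2,\ \lfloor(\lambda-4)/2\rfloor\}\ \ge\ \min\{B/2,\ \lambda/8\}.$$
Let $\eta=\gamma_1/4$ and $g=\frac12+\eta$. Since $40q^2\le m$,
$$\eta=\frac{(4q^2)^{-(2K+3)}}{200q^2}>m^{-(2K+4)}\ge\epsilon. \tag{7}$$

Represent each of the $4N$ coordinates of Lemma 3 by $\lfloor m/(8N)\rfloor\ge m/(16N)$ examples, and call these examples the *core*. At least $m/2$ examples remain. Split them into sets $E_1$ and $E_2$, each of size at least $m/5$.

Define $d^\star$ by spreading $p^\star/2$ evenly over the copies in the core, and mass $1/4$ evenly over each $E_i$. All its entries are at most $4/m$, so $d^\star\in\mathcal P^m_\nu$.

Given $d\in\mathcal P^m$ with core mass $\rho$, the weak learner answers as follows.

- If $\rho\ge\frac12+\eta$, it returns $1$ on the core and on the heavier of $E_1,E_2$, and $-1$ on the lighter. The edge is at least $\rho\ge g$ under $d$, and exactly $1/2$ under $d^\star$.
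- Otherwise, it merges the copies, normalizes the core weights to a distribution $p$, and applies Lemma 3. If $\rho=0$, it takes $p$ uniform. Given $u$, it returns $u$ on the core and $1$ elsewhere. The edge under $d$ is at least
$$1-\rho(1-\gamma_1)\ \ge\ \tfrac12-\eta+\tfrac12\gamma_1=g.$$
The edge under $d^\star$ is $\frac12+\frac12u\cdot p^\star\in[0,\frac12]$. Given $\bot$, it returns the all-ones hypothesis.

For each value of the hidden data, this is a fixed weak learner with guarantee $g$. Until $\bot$ occurs, every returned hypothesis has edge in $[0,\frac12]$ under $d^\star$. Any combination with $\|w\|_1\le1$ then has soft margin at most $1/2$, which is less than $g-\epsilon$ by (7).

By Proposition 1, a booster with at most $bBK/256$ iterations succeeds with probability less than $1/2$. The same is therefore true for some fixed value of the hidden data. Finally, $bBK=\Omega(m\min\{\ln(1/\epsilon),m\ln m\})$. ∎

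The range cannot be extended to any $\beta<1/2$, since $O(\epsilon^{-2}\ln m)=o(m)$ iterations suffice at $\epsilon=m^{-\beta}$.

### 4.4 The query complexity of threshold gates

**Theorem 3.** *A randomized learner that identifies every threshold function on $\{0,1\}^n$ with probability at least $1/2$ needs $\Omega(n^2\ln n)$ proper equivalence queries. The target and the teacher can be fixed before the interaction.*

*Proof.* For large $n$, let $Q$ be the largest power of two with $2N+1\le n$, and take $K=B/2$. Then $bBK=\Omega(n^2\ln n)$.

We use a coordinate $*$ and coordinates $(j,+),(j,-)$ for $0\le j<N$. All other coordinates are zero in the counterexamples and in the target weights. For a ternary $a$, let $\xi(a)\in\{0,1\}^n$ have ones exactly at $*$, at $(j,+)$ when $a_j=1$, and at $(j,-)$ when $a_j=-1$.

The target $f$ has threshold $0$ and weights
$$w^\star_*=\omega,\qquad w^\star_{j,+}=t^\star_j,\qquad w^\star_{j,-}=-t^\star_j+\omega,$$
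where $\omega>0$. Writing $e$ for unit vectors, we have
$$f(0)=0,\qquad f(e_*)=1,\qquad f(e_{j,+}+e_{j,-})=1\quad\text{for all }j. \tag{8}$$
Moreover, $w^\star\cdot\xi(a)\le a\cdot t^\star+(N+1)\omega$. Choose $\omega$ so small that $f(\xi(a))=0$ for every ternary $a$ with $a\cdot t^\star<0$.

Let the learner propose $h$, and fix a representation $(w,\tau)$ of $h$. If $h$ errs on a point in (8), the teacher returns that point. Otherwise $\tau\ge0$, $w_*>\tau$, and $w_{j,-}>-w_{j,+}$ for all $j$. Putting $t_j=w_{j,+}$, we get
$$w\cdot\xi(a)>\tau+a\cdot t\qquad\text{for every ternary }a.$$
So $\xi(a)$ is a counterexample whenever $a\cdot t\ge0$ and $a\cdot t^\star<0$.

If $t_0\le0$, the teacher uses $a=-e_0$. If $t_0>0$, it sends $t/t_0$ to the oracle of Proposition 1 and uses the form that comes back. If it receives $\bot$, it gives any truthful answer.

Before $\bot$ occurs, every proposal has a counterexample, and the teacher uses the hidden data only through the oracle. Count the learner's final output as one more proposal. Proposition 1 and averaging over the hidden data prove the theorem. ∎

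The proof also applies to any grid that contains the cube, since the teacher can use the same counterexamples. Combining it with the two bounds of Maass and Turán stated in Section 3 gives the optimal order for every grid.

**Corollary 1.** *For $n,k\ge2$, deterministic learning of halfspaces over $\{0,\dots,k-1\}^n$ takes $\Theta(n^2\ln(nk))$ proper equivalence queries.*

## 5 Conclusion

Binary answers do not let a booster beat the cutting-plane rate $m\ln(1/\epsilon)$ until the accuracy reaches $m^{-\Theta(m)}$. Beyond that point the complexity stays at $\Theta(m^2\ln m)$. The same construction shows that the algorithm of Maass and Turán is optimal, and that proper learning of Boolean threshold functions costs a factor $\Theta(\ln n)$ more than unrestricted learning.

Our lower bound uses the freedom of a weak learner to return any hypothesis that meets its guarantee. It does not cover weak learners that always return a hypothesis of maximum edge. Theorem 2 also leaves out the transition $\epsilon=m^{-1/2+o(1)}$.

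## References

1. N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A*, 1997.
2. D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
3. G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inform. Theory*, 2017.
4. A. Demiriz, K. P. Bennett, and J. Shawe-Taylor. Linear programming boosting via column generation. *Machine Learning*, 2002.
5. A. Grønlund, K. G. Larsen, and A. Mathiasen. Optimal minimal margin maximization with boosting. *ICML*, 2019.
6. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
7. S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *COLT*, 2021.
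8. J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 1994.
9. H. Jiang. Minimizing convex functions with integral minimizers. *SODA*, 2021.
10. P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.
11. A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Doklady*, 1965.
12. N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
13. W. Maass and Gy. Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning*, 1992.
14. W. Maass and Gy. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. I, MIT Press, 1994.
15. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
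16. D. J. Newman. Location of the maximum on unimodal surfaces. *J. ACM*, 1965.
17. J. Nie, M. K. Warmuth, S. V. N. Vishwanathan, and X. Zhang. Open problem: Lower bounds for boosting with Hadamard matrices. *COLT*, 2013.
18. S. Shalev-Shwartz and Y. Singer. On the equivalence of weak learnability and linear separability. *Machine Learning*, 2010.
19. P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Programming*, 1996.
20. M. K. Warmuth, K. A. Glocer, and S. V. N. Vishwanathan. Entropy regularized LPBoost. *ALT*, 2008.

## A Technical lemmas and proofs

### A.1 The upper bound

The first phase below is the classical center-of-gravity method. The second phase makes the solution exact.

**Lemma 4.** *For integers $1\le\nu\le m/4$ and $0\le\epsilon\le1/2$, a deterministic booster achieves (1) in $O(m\min\{\ln(1/\epsilon),m\ln m\})$ iterations.*

*Proof.* Let $\Delta=(m+1)!$, which bounds every ternary determinant of order at most $m+1$. Put $r=(m\Delta)^{-2}$, so that $\ln(1/r)=\Theta(m\ln m)$. By Cramer's rule, each $\operatorname{val}(U)$ is an integer divided by $\nu D$, for some integer $1\le D\le\Delta$. Two distinct values thus differ by at least $r$.

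*Phase 1.* Let $\epsilon'=\max\{\epsilon,r\}$ and $F_0=\mathcal P^m_\nu$. In iteration $t$, query the centroid $d_t$ of $F_{t-1}$ and set
$$F_t=\{d\in F_{t-1}:\ u_t\cdot d\le u_t\cdot d_t\}.$$
If $u_t$ is constant, its margin equals its edge, and we stop. Otherwise Theorem 1 applies. After $O(m\ln(1/\epsilon'))$ iterations, the volume is below $(\epsilon'/2)^{m-1}\operatorname{vol}(F_0)$.

Let $U$ be the set of hypotheses received, and let $d^\circ$ attain $v=\operatorname{val}(U)$. By comparing volumes, some point $d$ of $(1-\frac{\epsilon'}2)d^\circ+\frac{\epsilon'}2F_0$ was removed in some iteration $t$. Hence
$$g\le u_t\cdot d_t<u_t\cdot d\le v+\epsilon'.$$
This finishes the proof if $\epsilon\ge r$.

*Phase 2.* Now $g<v+r$. Keep $v$ fixed, and let
$$F=\{d\in\mathcal P^m_\nu:\ u\cdot d\le v\text{ for all }u\in U\}.$$
Query the centroid of $F$ within its affine hull. If the edge is at most $v$, then $g\le v$ and we stop. Otherwise add the hypothesis to $U$ and repeat. If $F$ becomes empty, then $\operatorname{val}(U)\ge v+r>g$, and we stop.

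Suppose that $F$ has dimension $k\ge1$. We claim that it contains a $k$-dimensional ball of radius $r$. Keep as equalities the constraints that are tight on all of $F$, and maximize a common slack $s\ge0$ in the others. The optimum is positive and is attained at a vertex. The constraint matrix is ternary, and the right-hand sides have a common denominator at most $m\Delta$. So $s\ge1/(m\Delta^2)$. The normals have length at most $\sqrt m$, which proves the claim.

Define $\Phi(F)=\operatorname{vol}_k(F)\,(m/r)^k$, with $\operatorname{vol}_0=1$. The ball contains a cube of side $r/m$, and $F$ has diameter less than $2$. Therefore
$$1\le\Phi(F)\le(2m/r)^m.$$

An iteration that preserves the dimension multiplies $\Phi$ by at most $1-1/e$. An iteration that leaves a nonempty $F'$ of dimension $k'<k$ does not increase $\Phi$. To see this, adjoin $k-k'$ points of the ball to $F'$ one at a time, each at distance at least $r$ from the current affine hull. The volume formula for a pyramid gives
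$$\operatorname{vol}_k(F)\ge(r/m)^{k-k'}\operatorname{vol}_{k'}(F').$$
The dimension drops fewer than $m$ times. Phase 2 thus takes $O(m\ln(m/r))=O(m^2\ln m)$ iterations. ∎

### A.2 The lower bound for moderate accuracies

For $\epsilon>m^{-6}$, it suffices to run the bisection argument of [15] in a Hadamard basis.

**Lemma 5.** *For fixed $\beta>1/2$, $\nu\le m/4$ and $\epsilon\le m^{-\beta}$, a booster needs $\Omega(m\ln m)$ iterations, even with the extra powers listed in Theorem 2.*

*Proof.* We may assume that $\beta\le1$ and that $m$ is large. Choose the following parameters:

- a power of two $H$ with $m/16<H\le m/8$, and $R=m-H$;
- an even integer $\sigma\in[16m^{1-\beta},18m^{1-\beta}]$;
- the largest power of two $Q=2^b\le m^{(\beta-1/2)/2}$;
- an integer $J_0\in[m/2,m/2+2]$ with the same parity as $R$.

Put $g_0=J_0/m$ and $g=g_0+\sigma/(8m)$, so that $g-\epsilon>g_0$. Let $c_j=\sigma(2j-Q+1)$ for $0\le j<Q$. These numbers are even, and $|c_j|\le\sigma Q=o(m)$.

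Let $h_1,\dots,h_{H-1}$ be the nonconstant columns of the Sylvester Hadamard matrix, placed on the first $H$ examples. Draw $\theta_1,\dots,\theta_{H-1}$ independently and uniformly from $\{0,\dots,Q-1\}$. Define
$$d^\star_i=\frac1m\Big(1+\frac1H\sum_kc_{\theta_k}h_k(i)\Big)\quad(i\le H),\qquad d^\star_i=\frac1m\quad(i>H).$$
The entries sum to one, and $h_k\cdot d^\star=c_{\theta_k}/m$. By Hoeffding's inequality, they all lie in $[0,2/m]$, except with probability at most $2H\exp(-H/(2\sigma^2Q^2))=o(1)$.

Given a query $d$, let $\rho$ be its mass on the last $R$ examples. For $J\in[0,R]$ with the parity of $R$, let $r_J$ be $1$ on the $(R+J)/2$ heaviest of these examples and $-1$ on the others. Then $r_J\cdot d\ge\rho J/R$ and $r_J\cdot d^\star=J/m$.

If $\rho\le(R-\sigma/2)/m$, the weak learner returns $(\mathbf 1,r_{J_0-H})$. Its edge under $d^\star$ is $g_0$. Under $d$, it is at least $1-\rho(m-J_0)/R\ge g$, because $(m-J_0)/R\ge1/4$.

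Otherwise, for $k=1,\dots,H-1$ in turn, the weak learner picks $\hat\jmath$ with $c_{\hat\jmath}/m$ nearest to $h_k\cdot d$, and compares $\theta_k$ with $\hat\jmath$ as in Section 4.1. At the first output $j$, it returns
$$(h_k,\ r_{J_0-c_j})\ \text{ if }j<\hat\jmath,\qquad(-h_k,\ r_{J_0+c_j})\ \text{ if }j>\hat\jmath .$$
In the first case $h_k\cdot d\ge(c_j+\sigma)/m$, and in the second $h_k\cdot d\le(c_j-\sigma)/m$. In both cases the edge under $d$ is at least $g_0+\sigma/(2m)\ge g$, and the edge under $d^\star$ is $g_0-|c_{\theta_k}-c_j|/m\in[0,g_0]$. If no comparison has an output, the weak learner returns the all-ones hypothesis.

When $d^\star\in[0,2/m]^m$, the booster can succeed only after receiving the all-ones hypothesis. By then all $b(H-1)$ hidden bits have been read. As in Lemma 2, $T$ iterations read at most $2T$ fresh bits in expectation. For $T\le b(H-1)/8$, the success probability is therefore at most $1/4+o(1)$. Since $bH=\Omega(m\ln m)$, averaging over the hidden data proves the lemma. ∎
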